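# Learning to Search from Exercises, Dead Ends and Worked Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of learning from exercises assumes a target problem solver that never backtracks. We determine what it takes to learn one that searches. The teacher is a backtracking problem reduction solver whose control rules belong to a known finite class $\mathcal F$, and which expands at most $T$ subproblems per problem. Costs count examples and expansions, but not the time spent optimizing over $\mathcal F$. If exercises are drawn from the teacher's whole search, each marked only as solved or abandoned, then polynomial training yields a solver with error $\epsilon$ and expected cost $(1+\epsilon)T$. Polynomial training on the teacher's worked solutions yields cost $T^2$, which is optimal for black-box learners in the worst case, up to logarithmic factors. If exercises are drawn from the solutions alone, as in earlier models, the worst-case black-box cost of training and solving is $2^{\tilde\Theta(\sqrt T)}$ for a fixed number of operators. Assuming that learning parity with noise is hard, no polynomial-time learner succeeds from such exercises even if it can read the code of the domain. Finally, when the teacher caches its results, worked solutions still give cost $T^2$, while the black-box lower bound for exercises holds even with dead ends.

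**Keywords:** Learning from exercises, speedup learning, PAC learning, backtracking, problem reduction.

# 1 Introduction

Experts make false starts. A good student of integration tries a substitution, sees after two lines that it leads nowhere, and turns to integration by parts. Much of the skill lies in abandoning a bad attempt cheaply. Yet the material from which such skills are taught rarely shows a bad attempt. Worked solutions have their false starts erased, and exercises are chosen to be solvable. In this paper we ask what is lost by teaching in this way.

The question belongs to *speedup learning*, where a learner knows the legal moves of a domain and must acquire the control knowledge to apply them efficiently. Tadepalli and Natarajan (1996) and Khardon (1999) analyze learning from solved problems. Natarajan (1989) showed that solutions can be replaced by *exercises*, the subproblems that occur inside the teacher's solutions, and Tadepalli (2008) extended this to problem reduction. In both models of exercises the target goes straight to a solution. Tadepalli names two obstacles to a broader theory: exercises that have several solutions, and overlapping control rules that call for backtracking.

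We allow both. Each obstacle turns out to be surmountable alone, while together they defeat the original model of exercises. The model can be repaired by also assigning the subproblems that the teacher gave up on. Our three contributions concern a teacher that has a budget of $T$ expansions and rules from a known finite class.

First, we show that exercises which include dead ends teach the learner to search almost exactly as fast as the teacher. The learner sees no solution, operator choice or difficulty level, and exercises may have any number of solutions.

Second, we show that worked solutions, which display none of the teacher's search, suffice at a quadratic loss in speed. The loss is unavoidable for black-box learners, so unsolved exercises can teach more than solved problems.

Third, we show that exercises taken only from solutions have worst-case black-box cost $2^{\tilde\Theta(\sqrt T)}$, and that they remain intractable under a standard cryptographic assumption when the domain is given explicitly. If the teacher caches its results, dead ends no longer remove the black-box lower bound.

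| Source of information | Backtracking teacher | Caching teacher |
|---|---|---|
| Exercises from solutions | $2^{\tilde\Theta(\sqrt T)}$ (Theorems 4, 5) | $2^{\tilde\Theta(\sqrt T)}$ (Theorems 4, 5) |
| Also exercises from the whole search | $(1+\epsilon)T$ (Theorem 1) | $2^{\tilde\Theta(\sqrt T)}$ (Theorems 4, 5) |
| Worked solutions | $\tilde\Theta(T^2)$ (Theorems 2, 3) | $\tilde\Theta(T^2)$ (Theorems 2, 3) |

Table 1: Worst-case black-box costs for a fixed number of operators. The polynomial entries give the cost of the solver after polynomial training. The others give the combined cost of training and solving, omitting polynomial factors in $\ln|\mathcal F|$ and the accuracy parameters. A tilde hides powers of $\log T$.

Section 2 defines backtracking problem solvers, and Section 3 defines the learning model. Sections 4, 5 and 6 treat the three sources of information. Section 7 discusses related work, and Section 8 concludes.

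# 2 Preliminaries

A *domain* consists of a set of problems and $k\ge2$ operators. For a problem $x$, an operator $o$ is either inapplicable or gives a list $o(x)$ of at most two subproblems, all of which must be solved. An empty list means that $o$ solves $x$ outright. To *expand* $x$ is to compute $o(x)$ for all $o$. We measure effort in expansions.

The *reduction tree* of $x$ has root $x$, and the children of a node $y$ are the members of all the lists $o(y)$. One problem may occur at several nodes. We use the same letter for a node and its problem. A *solution* is a finite subtree containing the root, with an applicable operator $o$ chosen at each of its nodes $y$, such that the children of $y$ in the subtree are $o(y)$. A *solver* returns either a solution or failure.

A *rule set* $f$ assigns to each problem $x$ an ordered list $f(x)$ of distinct operators. It can thus express selection, rejection and preference rules. The hypothesis space $\mathcal F$ is a finite set of rule sets. Figure 1 shows how a rule set is used.

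```
01 procedure Backtrack(f, x)
02    expand x;
03    for each applicable operator o in f(x), in order, do
04        call Backtrack(f, y) for each y in o(x), in order, until a call fails;
05        if no call failed then return o with the solutions found;
06    return failure;
07 end Backtrack
```

Figure 1: The backtracking problem solver

The *search tree* of $x$ consists of all nodes at which Backtrack is called. A version of Backtrack that caches its results returns the same solution, but expands each distinct problem in the search tree only once.

# 3 A Model of Learning to Search

Let $P$ be the distribution of the *natural* problems on which the learner is tested. The *error* of a solver is its probability of failure under $P$.

**Definition 1** *A $T$-teacher is a rule set $f^*\in\mathcal F$ for which Backtrack solves every natural problem $x$ with a search tree of $t(x)\le T$ nodes. A caching $T$-teacher solves every natural problem with a search tree containing at most $T$ distinct problems, and returns a solution of at most $T$ nodes.*

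Every $T$-teacher is also a caching $T$-teacher. The learner knows $\mathcal F$ and $T$, may expand problems, and has access to some of the following oracles.

**Definition 2** *Each oracle draws a new $x$ from $P$ and runs the teacher on it.*

1. *SOLVED returns $x$ and the teacher's solution.*
2. *EXERCISE returns the problem $y$ at a uniformly random node of that solution. It also returns the difficulty of $y$, which is the size of the subtree of the solution at $y$.*
3. *SEARCH-EXERCISE returns the problem $y$ at a uniformly random node of the search tree, with one bit that says whether the teacher's call on $y$ succeeded. When the teacher caches, it draws uniformly from the distinct problems of the search tree.*

EXERCISE follows the sampling scheme of Tadepalli (2008). If the teacher never backtracks, the last two oracles draw from the same distribution.

One could learn by running every member of $\mathcal F$ on natural problems, at a cost proportional to $|\mathcal F|$. We call training *polynomial* if the number of oracle calls and expansions is polynomial in $T$, $k$, $\ln|\mathcal F|$, $1/\epsilon$ and $\ln(1/\delta)$. Here $\epsilon,\delta\in(0,1)$ are the error and confidence parameters. We comment on computation time separately.

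A learner is *black-box* if it and its solver obtain information about the domain only from the oracles, the test problem, and expansions of problems they have been shown. Their computation is otherwise unlimited, and the solver may revisit training problems. All our algorithms are black-box.

Our lower bounds use two operators, 0 and 1, and a simple hypothesis space. Each problem displays one of at most $T$ *types*. A *table* is a rule set that assigns one of the lists $(0)$, $(1)$, $(0,1)$ to each type, so $|\mathcal F|\le3^T$.

Both black-box lower bounds use the following conventions. The domain is a disjoint union of $N$ independent random *instances*, and $P$ is uniform on their roots. Apart from its type, a problem displays only a label assigned by a random injection, which reveals nothing except whether the problem has been seen before. For large $N$, two draws from $P$ fall in the same instance with arbitrarily small probability. We add this probability to the bound and treat every draw as a fresh instance. Algorithms are stopped when they exhaust their budgets. A bound on the average success probability then holds for some fixed domain and teacher.

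# 4 Learning from dead ends

The learner cannot infer which operator the teacher used, since many may work. We instead train it to reach the teacher's *outcome*, success or failure, as cheaply as possible.

Let $\Lambda=\lceil2T/\epsilon\rceil$. Define the *cost* $c(H,y)$ of a solver $H$ on an exercise $y$ to be $\Lambda$ if its outcome differs from the teacher's. Otherwise it is the smaller of $\Lambda$ and the number of expansions that $H$ makes.

Let $f\circ H$ be the solver that executes Figure 1 with rule set $f$, but calls $H$ in line 04. The algorithm in Figure 2 prepends rule sets until doing so stops paying.

```
01 procedure DeadEndLearner
02    input T, ε, δ;
03    J := ⌈4Λ/ε⌉;  m := ⌈32 (Λ/ε)^2 ln(4J|F|/δ)⌉;
04    H := the solver that fails at once;
05    repeat at most J times
06        draw m new exercises from SEARCH-EXERCISE;
07        find f in F minimizing the average cost of f∘H on them;
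08        if (average cost of H) − (average cost of f∘H) ≤ ε/2 then exit loop;
09        H := f∘H;
10    output H, cut off after Λ expansions;
11 end DeadEndLearner
```

Figure 2: Learning from exercises that include dead ends

**Theorem 1** *For any domain and any $T$-teacher, DeadEndLearner draws $O\big(T^3\epsilon^{-6}\ln\frac{2T|\mathcal F|}{\epsilon\delta}\big)$ exercises and makes $O(kT/\epsilon)$ expansions for each. With probability at least $1-\delta$, its output has error at most $\epsilon$ and satisfies*

$$\mathbb E_{x\sim P}\left[\frac{\text{expansions made on }x}{t(x)}\right]\le1+\epsilon .$$

**Proof:** Let $P_s$ be the distribution of SEARCH-EXERCISE, and let $\Phi(H)=\mathbb E_{y\sim P_s}\,c(H,y)$. The main step is to show that a solver is good whenever prepending the teacher's rules would not improve it much.

**Claim:** For every solver $H$,

$$\mathbb E_{x\sim P}\frac{c(H,x)}{t(x)}\le1+\Phi(H)-\Phi(f^*\circ H). \tag{1}$$

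Let $K(y)$ be the list of children of $y$ in the teacher's search tree. We first show that

$$c(f^*\circ H,y)\le1+\sum_{z\in K(y)}c(H,z). \tag{2}$$

If some term of the sum is $\Lambda$, this is immediate. Otherwise $H$ has the teacher's outcome on each $z\in K(y)$, and makes exactly $c(H,z)$ expansions there. The next call in Figure 1 depends only on the outcomes of the earlier calls. Hence $f^*\circ H$ calls $H$ on exactly the list $K(y)$ and has the teacher's outcome, which gives (2).

Every node of a search tree other than the root is the child of one node, and every node in the tree of $x$ is drawn with probability $1/t(x)$. Therefore

$$\mathbb E_{y\sim P_s}\sum_{z\in K(y)}c(H,z)=\Phi(H)-\mathbb E_{x\sim P}\frac{c(H,x)}{t(x)}. \tag{3}$$

Taking expectations in (2) and substituting (3) proves the claim.

Costs lie in $[0,\Lambda]$, and each iteration uses a new sample. By Hoeffding's inequality and a union bound over at most $J(|\mathcal F|+1)$ averages, all averages are within $\epsilon/8$ of their expectations with probability at least $1-\delta$. Assume that they are.

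Each execution of line 09 then lowers $\Phi$ by more than $\epsilon/4$. This can happen fewer than $J$ times, so the loop ends at line 08. At that point $\Phi(H)-\Phi(f^*\circ H)\le3\epsilon/4$, and the left side of (1) is at most $1+\epsilon$.

The output solver makes at most $c(H,x)$ expansions on $x$, which gives the stated ratio. If it fails on a natural problem $x$, then $c(H,x)=\Lambda$. Its error is therefore at most $(1+\epsilon)T/\Lambda\le\epsilon$.

Finally, for each exercise $y$ the learner expands $y$ and runs $H$ on $y$ and on its at most $2k$ immediate subproblems, for at most $\Lambda$ expansions each. These runs determine $c(H,y)$ and $c(f\circ H,y)$ for every $f$ at once. □

If rule sets can be evaluated in polynomial time, then line 07, a cost-sensitive classification problem, is the only step that may be expensive. For tables it splits into a separate minimization for each type, and the whole algorithm runs in polynomial time.

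# 5 Learning from worked solutions

A worked solution shows which operator succeeded. It does not show how the teacher escaped from the operators tried before it. A rule set can agree with every solution and still spend exponential time in a dead end. We need a way to test rule sets against a solution without running each of them.

## 5.1 A beam search for problem reduction

Fix a problem $x$, a rule set $f$, and a finite set $E$ of expanded nodes in the reduction tree of $x$, closed under taking parents. A node outside $E$ is *open* if it is the root or its parent is in $E$. The *allowed* operators at $y\in E$ are the applicable members of $f(y)$, in their order.

**Definition 3** *At an open node, a partial solution and a partial refutation both consist of that node alone. At a node $y\in E$:*

- *a partial solution consists of one allowed operator $o$ and a partial solution at every member of $o(y)$;*
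- *a partial refutation consists, for every allowed operator $o$, of a partial refutation at one member of $o(y)$.*

A partial solution and a partial refutation at the same node always share an open node. To find it, follow the operator chosen by the former and the subproblem chosen by the latter until the path leaves $E$.

Order the partial solutions at the root lexicographically. That is, $\sigma'$ precedes $\sigma$ if it chooses the earlier operator at the first node, in preorder, where their choices differ.

A *certificate* for $\sigma$ consists of $\sigma$ together with the following partial refutations. For each node $y\in E$ of $\sigma$, and each allowed operator $o'$ earlier than the one $\sigma$ chooses at $y$, it includes a partial refutation at one member of $o'(y)$. The *weight* of a certificate is the number of distinct problems at its open nodes.

Call $\sigma$ *plausible* if it has a certificate of weight at most $T$. Take the last plausible $\sigma$, and choose such a certificate for it by any fixed rule. Define $\mathrm{Beam}(f,E)$ to be the set of open nodes of this certificate, or the empty set if nothing is plausible. Computing the beam takes no expansions, and expanding it takes at most $T$.

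**Proposition 1** *Suppose that Backtrack$(f,x)$ returns the solution $\sigma^*$ and that its search tree contains at most $T$ distinct problems. If $\sigma^*$ is not contained in $E$, then $\mathrm{Beam}(f,E)$ contains a node of $\sigma^*$.*

**Proof:** Cut $\sigma^*$ off at the open nodes. This gives a partial solution $\sigma'$ with at least one open node.

A failed call at a node of $E$ tried every allowed operator, and each attempt ended in a failed call on a subproblem. By induction, every failed call at a node that is open or in $E$ yields a partial refutation lying inside the search tree. At each node of $\sigma'$ in $E$, every earlier allowed operator ended in such a call. So $\sigma'$ has a certificate inside the search tree, and is plausible.

Let $\sigma$ be the last plausible partial solution. If $\sigma=\sigma'$, the beam contains the open nodes of $\sigma'$. Otherwise, at the first node $y$ where they differ, $\sigma'$ chooses an earlier operator $o'$. The certificate for $\sigma$ contains a partial refutation at some $z\in o'(y)$, and $\sigma'$ contains a partial solution at $z$. These share an open node. □

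The proposition holds however $E$ was obtained. Expansions made under the advice of a wrong rule set therefore never prevent the right one from making progress.

```
01 procedure Beam-solver(f_1, ..., f_T, x)
02    E := { };
03    for i := 1 to T do
04        expand the problems in Beam(f_i, E), and add its nodes to E;
05    return a solution contained in E if there is one, else failure;
06 end Beam-solver
```

Figure 3: The problem solver learned from worked solutions

**Theorem 2** *For any domain and any caching $T$-teacher, $m=\lceil(T\ln|\mathcal F|+\ln\frac1\delta)/\epsilon\rceil$ calls to SOLVED and $mT^2$ expansions suffice to learn a solver that makes at most $T^2$ expansions and, with probability at least $1-\delta$, has error at most $\epsilon$.*

**Proof:** Run Figure 3 on all $m$ examples in parallel, choosing the rule sets along the way. In round $i$, choose any $f_i\in\mathcal F$ whose beam meets the teacher's solution in every example where that solution is not yet contained in $E$. By Proposition 1, $f^*$ qualifies.

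Each round adds a new node of every unfinished solution. Solutions have at most $T$ nodes, so the resulting solver succeeds on all the examples. There are at most $|\mathcal F|^T$ solvers of this form. The probability that one with error above $\epsilon$ succeeds on all the examples is at most $|\mathcal F|^T(1-\epsilon)^m\le\delta$. □

For a teacher that does not cache, we may define weight by counting open *nodes*, and Proposition 1 holds with the same proof. The beam can then be computed in polynomial time. Set $\rho=\pi=1$ at open nodes, and for $y\in E$ let

$$\rho(y)=\sum_o\min_{z\in o(y)}\rho(z),\qquad w(y,o)=\sum_{o'\text{ before }o}\ \min_{z\in o'(y)}\rho(z)+\sum_{z\in o(y)}\pi(z),\qquad\pi(y)=\min_o w(y,o).$$

Here the operators range over the allowed ones, and an empty minimum is infinite. By telescoping, the lightest certificate for $\sigma$, if there is one, weighs $\pi(x)$ plus the sum of the nonnegative terms $w(y,o)-\pi(y)$ over the choices of $\sigma$. We find the last plausible $\sigma$ by choosing, in preorder, the last operator that keeps this total at most $T$. The selection of $f_i$ during training remains a search over $\mathcal F$.

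## 5.2 The quadratic loss is necessary

A teacher may have techniques that are useful only inside attempts that eventually fail. These leave no trace in any solution.

**Theorem 3** *Let $n=2^h\ge16$, $\ell\ge1$ and $T=n(\ell+2)(2h+4)$. Consider a black-box learner with access to SOLVED. Suppose that it and its solver together make at most $2^\ell/32$ oracle calls and expansions, and that the solver makes at most $n^2/32$ expansions. Then for some domain and table $T$-teacher, a natural problem is solved with probability at most $1/4$, over training and testing.*

For any polynomial training budget we can take $\ell=O(\log n)$. The solver then needs $\Omega(T^2/\log^4T)$ expansions, while Theorem 1 gives $O(T)$ in the same domains.

**Proof:** Draw a key $s\in\{0,1\}^\ell$ uniformly, common to all instances. An instance begins with a chain of $n$ *choice* problems. At the $i$th of these, operator 0 leads to the root of the $i$th *tree*, and operator 1 leads to the next choice problem if there is one.

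Each tree is a complete binary tree with $n$ leaves. Operator 1 reduces an internal node to its two children. It solves a leaf outright unless the leaf is *bad*, in which case it is inapplicable. A uniformly random tree $i^*$ has no bad leaf. Every other tree has one uniformly random bad leaf, and the siblings of the nodes on the path to that leaf are *marked*.

At every tree node, operator 0 leads to a *lock*. This is a sequence of $\ell$ steps at which both operators apply, followed by an end problem. Operator 0 solves the end problem outright if the tree node is marked and the $\ell$ choices spell $s$. Otherwise no operator applies there. The types are "choice," "tree," and the $\ell+1$ positions in a lock.

The teacher uses $(0,1)$ at choice and tree problems, spells $s$ in locks, and uses $(0)$ at their ends. A tree with a bad leaf is unsolvable. In such a tree the teacher visits at most $2h+1$ tree nodes, since it solves marked nodes through their locks. In tree $i^*$ it visits $2n-1$. Each visit costs $\ell+2$ expansions, including the lock, so

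$$t(x)\le n+(\ell+2)\big((n-1)(2h+1)+2n-1\big)\le T.$$

The only solution consists of the path to tree $i^*$ and that tree. It enters no lock and does not depend on $s$.

Consider a second world in which no lock opens and SOLVED returns the same solutions. The run in this world is independent of $s$. It agrees with the real run until an end problem reached by spelling $s$ is expanded, which has probability at most $1/32$.

In a third world, tree $i^*$ of the test instance also has a uniformly random bad leaf. This run is independent of $i^*$, and agrees with the second unless that leaf is expanded. Let $Z$ be the number of bad leaves of the test instance expanded in the third world. Then the output in the second world selects $i^*$ with probability at most $(\mathbb EZ+1)/n$.

Put $q=n^2/32$. While fewer than $n/2$ leaves of a tree have been expanded, the next one is bad with probability at most $2/n$. At most $2q/n$ trees have $n/2$ or more leaves expanded. Thus $\mathbb EZ\le4q/n=n/8$. Allowing $1/32$ for repeated instances, the success probability is at most $\frac18+\frac1{16}+\frac1{32}+\frac1{32}=\frac14$. □

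# 6 Learning from solvable exercises

We now return to the original oracle, which shows neither solutions nor dead ends.

## 6.1 A lower bound

The following domain contains moves that do not matter while the solver is on course, but which expose a mistake if made correctly. A solvable exercise gives the learner no reason to prefer the correct moves.

**Theorem 4** *Let $\ell\ge1$ and $T=4(\ell+1)^2$. Suppose that a black-box learner and its solver together make at most $Q$ oracle calls and expansions. In each of the following settings there are a domain and a table teacher for which a natural problem is solved with probability at most $(Q+2)/2^\ell$:*

*(a) the teacher is a $T$-teacher, and the learner has EXERCISE;*

*(b) the teacher is a caching $T$-teacher, and the learner has both EXERCISE and SEARCH-EXERCISE.*

**Proof:** Draw a common key $s\in\{0,1\}^\ell$ and, for each instance, a route $r\in\{0,1\}^\ell$, all uniformly and independently. Every operator gives at most one subproblem, and the type of a problem is its depth.

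There are $(\ell+1)^2$ depths, arranged as $\ell$ blocks followed by a *final* step. A block consists of a *fork*, then $\ell$ *key steps*, then a *gate*. Both operators apply at forks and key steps, and operator 0 applies at gates. Different operator sequences lead to different problems, except as stated below.

A problem is *astray* if, for some $j$, a choice other than $r_j$ was made at fork $j$ on the way to it. Operator 0 solves a final problem that is not astray, and nothing applies at other final problems. A gate is *special* if it is astray and the key steps of its block spell $s$. The two settings differ only at special gates.

- In (a), no operator applies at a special gate.
- In (b), all special gates of block $j$ in an instance lead to one common problem $d_j$ at the next depth. This problem is astray, and its descendants are formed by the same rules.

The teacher uses $(0,1)$ at forks, spells $s$ in each block, and uses $(0)$ elsewhere. It succeeds exactly on the problems that are not astray, and its solution has $(\ell+1)^2$ nodes. In (a) a wrong choice fails at the next gate, so the teacher visits at most two problems per depth. In (b) the only forks it meets in block $j+1$ are the one on its solution and $d_j$, so it visits at most four distinct problems per depth. It therefore meets the bound $T$ in both cases.

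We compare the real run with an ideal one. In both settings, the joint distribution of the route, the depth of an exercise, and whether the exercise is astray does not depend on $s$. These data determine its difficulty and outcome bit. An ideal oracle draws these data and returns the root of a tree built by the rules above, except that no gate is special. The ideal test problem is the root of such a tree in which, in addition, no final problem is solvable. The ideal run is independent of $s$ and of the route of the test instance.

Call an expansion *lucky* if it expands one of the following:

1. a gate whose key steps spell $s$, and whose fork lies at or below the exercise or test problem from which the gate was reached;
2. a final problem of the test instance whose fork choices spell its route.

The two runs agree until the first lucky expansion. The only case to check is a special gate whose fork lies strictly above the exercise. In (a) there is none, because the exercise is not astray and no fork separates it from the gate. In (b) there is at most one below the exercise, since the remaining key steps must complete $s$. It is the only way to reach $d_j$ from that exercise. So $d_j$ appears as a new astray problem, just as in the ideal run.

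Conditioned on the ideal run, each expansion is lucky with probability at most $2^{-\ell}$. The fork choices of the output spell the test route with probability at most $2^{-\ell}$. Allowing another $2^{-\ell}$ for repeated instances gives the bound. □

Part (b) shows where the proof of Theorem 1 stops. With a cache, the teacher's cost on a problem is no longer the sum of its separate costs on the subproblems.

## 6.2 Upper bounds

The exponent in Theorem 4 is tight up to a logarithmic factor.

**Theorem 5** *For any domain and any caching $T$-teacher, a learner with access to EXERCISE can find a solver of error at most $\epsilon$, with probability at least $1-\delta$, using $(kT)^{O(\sqrt T)}\epsilon^{-2}\ln(2|\mathcal F|/\delta)$ oracle calls and expansions. The solver makes $(kT)^{O(\sqrt T)}$ expansions.*

**Proof:** Let $b=\lceil\sqrt T\rceil$. For a rule set $f$ and a solver $H$, define a solver $[f,H]$ as follows. It runs $b$ rounds of Figure 3 with $f$, obtaining a set $E$. It calls $H$ on each of the at most $2kbT$ distinct problems at the open nodes. It succeeds if operators at nodes of $E$ and the solutions returned by $H$ combine into a solution.

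The open nodes have depth between 1 and $b$. Hence we can evaluate $[f,H]$ on an exercise for all $f$ at once, by expanding the fewer than $2(2k)^b$ nodes of depth at most $b$ and running $H$ on each.

Let $e_j(H)$ be the probability that an exercise has difficulty at most $jb$ and $H$ fails on it. Let $H_0$ fail at once, so that $e_0(H_0)=0$. For $j=1,\dots,b$, draw $m$ new exercises and let $H_j$ be the solver $[f,H_{j-1}]$ with the least empirical value of $e_j$. Take

$$\eta=\frac{\epsilon}{2Tb^b},\qquad m=\left\lceil\frac{\ln(2b|\mathcal F|/\delta)}{2\eta^2}\right\rceil.$$

By Hoeffding's inequality, all estimates are within $\eta$ with probability at least $1-\delta$.

Suppose that $[f^*,H_{j-1}]$ fails on an exercise $y$ of difficulty at most $jb$. The teacher's solution of $y$ is then not contained in $E$, so by Proposition 1 at least $b$ of its nodes are in $E$. Moreover $H_{j-1}$ fails on one of its open nodes $z$. The subtree at $z$ is disjoint from $E$, so $z$ has difficulty at most $(j-1)b$.

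A node $z$ has at most $b$ proper ancestors within distance $b$, and all nodes of one solution are equally likely to be drawn. It follows that $e_j([f^*,H_{j-1}])\le b\,e_{j-1}(H_{j-1})$, and so

$$e_j(H_j)\le b\,e_{j-1}(H_{j-1})+2\eta .$$

Thus $e_b(H_b)\le2\eta b^b=\epsilon/T$. A natural problem has difficulty at most $b^2$ and is drawn from its own solution with probability at least $1/T$. So $H_b$ has error at most $\epsilon$. By induction, $H_j$ makes at most $(3kbT)^j$ expansions, which gives the stated costs. □

The lower bound needs both of the obstacles mentioned in Section 1. Without backtracking, Theorem 1 applies to EXERCISE. Without multiple solutions, we have the following.

**Proposition 2** *Suppose that the teacher is a $T$-teacher and that every problem returned by EXERCISE has exactly one solution. Then polynomial training with EXERCISE yields a solver that makes at most $2T^3$ expansions and, with probability at least $1-\delta$, has error at most $\epsilon$.*

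**Proof:** Count weight by nodes, so that every beam has at most $T$ nodes. Maintain a set $V$, initially $\mathcal F$. The solver $H_V$ follows Figure 3, but in each round expands the nodes that lie in the beams of at least $|V|/(2T)$ members of $V$. There are at most $2T^2$ such nodes.

Call an exercise *instructive* if $H_V$ fails on it but solves all the subproblems given by some operator. The learner can test this, and in doing so obtains a solution $\sigma^*$, which by uniqueness is the teacher's. Since $H_V$ failed, one of its rounds added no node of $\sigma^*$. In that round fewer than $T\cdot|V|/(2T)=|V|/2$ members had beams meeting $\sigma^*$. By Proposition 1, $f^*$ was among them. Replace $V$ by these members. This can happen at most $\log_2|\mathcal F|$ times.

If $H_V$ fails on a natural problem, then a lowest node of its solution on which $H_V$ fails is instructive. So while the error exceeds $\epsilon$, an exercise is instructive with probability above $\epsilon/T$. Output $H_V$ after $\lceil\frac T\epsilon\ln\frac{1+\log_2|\mathcal F|}\delta\rceil$ consecutive exercises that are not instructive. A union bound over the successive sets $V$ completes the proof. □

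## 6.3 Domains given explicitly

In the model of Tadepalli (2008) the learner receives the code of the operators, and it could read the key from the code of the domain in Theorem 4. We now give a domain whose code contains no secret.

We use the standard *learning parity with noise* (LPN) assumption. Let $s$ be uniform in $\{0,1\}^\ell$, and consider samples $(a,\,a\cdot s+e)$ modulo 2, where $a$ is uniform and $e=1$ with probability $1/8$. The assumption is that no probabilistic polynomial-time algorithm distinguishes a source of such samples from a source of uniform bits with non-negligible advantage. It implies the existence of a one-way function $g$ (Blum, Furst, Kearns, & Lipton, 1993).

**Theorem 6** *Assume LPN. There is a polynomial-time computable family of domains $D_\ell$, with a natural distribution and a table $2(\ell+1)^2$-teacher for each $s\in\{0,1\}^\ell$, that has the following property. If a polynomial-time learner is given the code of $D_\ell$ and EXERCISE, and outputs a polynomial-time solver, then for uniform $s$ that solver succeeds with negligible probability.*

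By Theorem 1, the same teachers can be matched in polynomial time from SEARCH-EXERCISE.

**Proof:** A *card* is a pair $(A,v)$, where $A$ is an $\ell\times\ell$ binary matrix and $v$ is a binary vector. A *blank* card is uniformly random. A *keyed* card has uniform $A$ and $v=As+e$, so it consists of $\ell$ LPN samples.

To generate a natural problem, draw a uniform route $r\in\{0,1\}^\ell$. The problem contains $g(r)$ and $\ell$ pairs of cards. In pair $j$, card $r_j$ is blank and card $1-r_j$ is keyed. The depths, the types and the teacher are as in Theorem 4. The operators act as follows.

- At fork $j$, operator $o$ records $o$, makes card $o$ of pair $j$ the current card, and deletes the other.
- At key step $i$, operator $o$ adds $o$ times column $i$ of $A$ to $v$ and deletes that column. The choice $o$ is not recorded.
- At a gate, operator 0 applies if $v$ has more than $\ell/4$ ones, and deletes $v$.
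- At the final step, operator 0 solves the problem if $g$ maps the recorded fork choices to $g(r)$.

When the teacher reaches a gate, $v$ is uniform if the card was blank and equals $e$ if it was keyed. By Hoeffding's inequality, all blank cards pass and all keyed cards are stopped, except with probability $2\ell e^{-\ell/32}$. Condition $P$ on this event. The teacher then follows $r$ and visits at most two problems per depth. The conditioning has a negligible effect on polynomially many draws, so we ignore it below.

An exercise has a uniformly random depth. It contains $g(r)$, a prefix of $r$, the untouched pairs of cards, and what remains of the current card, if any. The current card is blank, so its remaining columns and its vector are uniform and independent of the rest, whatever $s$ is. Hence exercises and natural problems can be generated from LPN samples without knowing $s$.

Given an unknown source, use it in this way to train the learner and to generate a test problem, enforcing the polynomial time bounds. Accept if the fork choices of the solver's output form a preimage of the test value $g(r)$. For an LPN source, we accept with at least the solver's success probability, less a negligible amount.

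For a uniform source all cards are blank, and the whole experiment can be run from the test value $g(r)$ alone. Acceptance then inverts $g$, so it has negligible probability. By the assumption, the solver's success probability is negligible too. □

# 7 Discussion and Related Work

The exercise model and its sampling scheme are due to Natarajan (1989) and Tadepalli (2008). Their control rule algorithms run in polynomial time, and avoid conflicts between solutions by fixing a canonical solution or assuming a unique one. Our upper bounds cover arbitrary finite classes and backtracking targets, but leave an optimization over $\mathcal F$ to the learner. The solvers we learn also combine several rule sets, and need not belong to $\mathcal F$.

Building a policy by prepending one step at a time comes from policy search by dynamic programming (Bagnell, Kakade, Ng, & Schneider, 2003). Subtree size has been used as an additive cost for learning to branch (Etheve, Alès, Bissuel, Juan, & Kedad-Sidhoum, 2020). Theorem 1 adds the matching of outcomes, which keeps the learner on the teacher's sequence of calls, and the stopping rule justified by Equation (1).

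Krishnamurthy, Li, and Sekhari (2025) and Li (2026) prove lower bounds for policy learning from a reset distribution. Li obtains a tight $\exp(\Theta(\sqrt H))$ dependence on the horizon $H$ under bounded pushforward concentrability, and Theorem 5 shares the blockwise design of his algorithm. The hardness there comes from resets that mix the target's states with decoys. In Theorem 4 the exercises have exactly the prescribed distribution, the domain is deterministic, and the learner may revisit any problem and search at test time.

Learning from failure goes back at least to PRODIGY (Minton et al., 1989), and Gandhi et al. (2024) train language models on whole search traces. Shalev-Shwartz and Shashua (2025) learn a backtracking solver from correct reasoning chains, under learnability assumptions on the next step and on where to backtrack. Wei and Kim (2026) prove, in a path-finding model, that supervised training on correct paths can lead to exponential search cost while reinforcement learning learns to backtrack. Theorems 2 and 3 concern all black-box learners. When the teacher lies in the class and the domain can be explored, correct solutions lose a quadratic amount and no more.

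The fact that proofs and refutations intersect underlies the classical quadratic bound on decision tree depth in terms of certificate size (Blum & Impagliazzo, 1987). The trees in Theorem 3 adapt the usual tight example, an OR of ANDs. The recurrences for $\rho$ and $\pi$ are variants of those of proof-number search (Allis, van der Meulen, & van den Herik, 1994). Xu, Fern, and Yoon (2009) learn to keep a solution inside a beam in state-space search. Theorem 2 uses forward training (Ross & Bagnell, 2010) with the standard Occam bound, and Proposition 2 uses halving (Littlestone, 1988). The new ingredient is Proposition 1, which finds a small beam for a problem reduction tree from any state of exploration.

# 8 Conclusions and Future Work

For a teacher that backtracks, the value of exercises depends on whether they include its dead ends. With them, the learner matches the teacher's speed, which worked solutions cannot guarantee. Without them, polynomial learning is impossible in general. Worked solutions lose a quadratic amount, but they continue to work when the teacher caches.

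Several questions remain. We have not optimized the training cost in Theorem 1, and logarithmic gaps remain in Table 1. It would be useful to know for which rule languages beyond tables the optimization over $\mathcal F$ is tractable, and whether the quadratic lower bound holds for domains given explicitly. Our bounds are for the worst case, and experiments are needed to measure the benefit of abandoned subproblems in domains such as integration and theorem proving.
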